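\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Incomplete factorizations of complex symmetric matrices\\
with Stieltjes real and imaginary parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask whether an incomplete factorization of $W+iT$ is as safe as one of the real
matrices $\alpha W+T$ used in scale-splitting iterations. We take $W$ and $T$ to be
Stieltjes matrices and fix the sparsity pattern and the ordering in advance. If the
pattern avoids one configuration on four vertices, then the ILU pivots of $W+iT$ agree
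in modulus with those of $W+T$ within a factor $\sqrt2$. For every other pattern no
factor suffices. For patterns without triangles, such as the five-point stencil, the
whole triangular factors are equivalent, with constants independent of the size, the
entries and the ordering. This equivalence extends from the quarter plane to sectors of
opening less than $2\pi/3$, and fails for openings greater than $2\pi/3$. The modified
factorization behaves differently. For the five-point Laplacian on an $m\times m$ grid
in lexicographic order, the smallest complex anisotropy at which MILU(0) breaks down has
exact order $\sqrt{(\ln m)/m}$.

\section{Introduction}\label{Sec1}

We are concerned with preconditioners for the complex symmetric system
\begin{equation}\label{sys}
Ax=(W+iT)x=b,
\end{equation}
where $W,T\in\mathbb{R}^{n\times n}$ are symmetric positive semidefinite and $W+T$ is
positive definite. When \eqref{sys} comes from a low-order discretization of a diffusion
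problem, $W$ and $T$ are often Stieltjes matrices, that is, positive definite with
nonpositive off-diagonal entries.

Many methods replace \eqref{sys} by a sequence of real positive definite systems.
Examples are the method of Axelsson and Kucherov \cite{AK}, the PMHSS iteration of Bai
et al.\ \cite{BBC}, and the scale-splitting iterations of Hezari et al.\ \cite{HSE} and
Salkuyeh \cite{S}. Salkuyeh and Siahkolaei \cite{SS} gave the following two-parameter
scheme.

\medskip
\noindent{\bf The TTSCSP iteration}: Given $\alpha,\beta>0$ and $x^{(0)}$, solve for
$k=0,1,\ldots$
\[
\begin{cases}
(\alpha W+T)x^{(k+\frac12)}=i(W-\alpha T)x^{(k)}+(\alpha-i)b,\\
(W+\beta T)x^{(k+1)}=i(\beta W-T)x^{(k+\frac12)}+(1-\beta i)b.
\end{cases}
\]
For $\alpha=\beta=1$ the iteration matrix has spectral radius
\begin{equation}\label{rho}
\rho(\mathcal{G}_{1,1})=\rho\big((W+T)^{-1}(T-W)\big)^2 .
\end{equation}

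Incomplete factorizations play two roles in the experiments of \cite{SS}. Modified
incomplete Cholesky factors of $\alpha W+T$ and $W+\beta T$ precondition the inner
systems. A modified incomplete LU factorization of $A$ itself is the competitor of the
TTSCSP preconditioner. This raises a question: if the real matrices have good incomplete
factorizations, does $W+iT$ have one too?

To state the question precisely, let a \emph{pattern} $P$ be a graph on $\{1,\ldots,n\}$.
Write $u\sim v$ for adjacency, and put $N(u)=\{v>u:v\sim u\}$. A symmetric matrix
\emph{has pattern} $P$ if its off-diagonal entries vanish outside the edges of $P$. Such
a matrix $C$ is factored as follows.

\medskip
\noindent{\bf The ILU and MILU factorizations}: Set $U=I$. For $u=1,\ldots,n$:
\begin{enumerate}\itemsep0pt
\item Set $d_u=c_{uu}$. If $d_u=0$, the factorization \emph{breaks down}.
\item Set $U_{uv}=c_{uv}/d_u$ for $v\in N(u)$.
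\item For each ordered pair $v,w\in N(u)$, subtract $c_{uv}c_{uw}/d_u$ from $c_{vw}$ if
$v=w$ or $v\sim w$. Otherwise discard this number (ILU), or subtract it from $c_{vv}$
(MILU).
\end{enumerate}
The preconditioner is $U^\top DU$, where $D=\operatorname{diag}(d_u)$. We write $d_u(C)$
for the pivots and work in exact arithmetic. When $P$ is the stencil of $C$, the two
factorizations are called ILU(0) and MILU(0).

\medskip
Meijerink and van der Vorst \cite{MV} proved that ILU exists for every pattern when $C$
is an M-matrix. This covers $\alpha W+T$ for Stieltjes $W$ and $T$. Manteuffel \cite{Man}
and Varga et al.\ \cite{VSM} extended the result to H-matrices. Wang et al.\ \cite{WBG}
described the patterns which work for all real positive definite matrices. For MILU see
Gustafsson \cite{Gus}, and for a survey of breakdown see Eijkhout \cite{Eij}. Elman
\cite{Elm} showed, for real convection--diffusion problems, that triangular factors can
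be exponentially ill conditioned even when the pivots are harmless. On the complex side,
Higham \cite{Hig} showed that \emph{complete} elimination preserves the definiteness of
$W$ and $T$, and bounds for its pivots follow from the work of Mathias \cite{Mat}.

These results do not answer the question, because $W+iT$ need not be an H-matrix. Let
$V=\operatorname{tridiag}(-1,2,-1)\in\mathbb{R}^{m\times m}$, $h=1/(m+1)$ and
\begin{equation}\label{model}
A_m(z)=(1+z)\,I\otimes V+(1-z)\,V\otimes I,\qquad z\in\mathbb{C}.
\end{equation}
For $|z|<1/\sqrt2$, the real and imaginary parts of $(1+i)A_m(z)$ are Stieltjes matrices.
Yet for real $\eta$, the matrix $A_m(i\eta)$ is an H-matrix only if
$\sqrt{1+\eta^2}\cos\pi h<1$, that is, $|\eta|<\tan\pi h$. We know of no earlier
existence or stability theorem for incomplete factorizations which covers all Stieltjes
pairs.

In Section \ref{Sec2} we determine the patterns for which the pivots of $W+T$ control
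those of $W+iT$. In Section \ref{Sec3} we control the whole triangular factor when the
pattern has no triangle. In Section \ref{Sec4} we find the order of the smallest $|z|$ at
which MILU(0) breaks down for \eqref{model}. Section \ref{Sec5} contains examples, and
Section \ref{Sec6} sums up.

\section{The pivots of the incomplete factorization}\label{Sec2}

We call the pair $(W,T)$ \emph{admissible} for $P$ if
\[
W=W_0+\sum_{e}W_e,\qquad T=T_0+\sum_{e}T_e,
\]
with the following properties. The index $e$ runs over the edges of $P$. The matrices
$W_e$ and $T_e$ are real symmetric positive semidefinite and vanish outside the
$2\times2$ block of $e$. The matrices $W_0$ and $T_0$ are nonnegative and diagonal, and
$W_0+T_0$ is nonsingular.

Any two Stieltjes matrices with pattern $P$ are admissible. Indeed, choose a vector $y>0$
with $Wy>0$, and for $e=\{u,v\}$ take the block
\[
W_e=|w_{uv}|\begin{bmatrix}y_v/y_u&-1\\-1&y_u/y_v\end{bmatrix}.
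\]
Then $(W_0)_{uu}=(Wy)_u/y_u>0$. The matrix $T$ is treated with a vector of its own.
Inserting signs gives the same decomposition for real symmetric H-matrices with positive
diagonal; see Boman et al.\ \cite{BCPT}.

For $\tau\geqslant0$ we set
\[
H=W+T,\qquad B=(1-i\tau)W+(1+i\tau)T,\qquad K=1+\tau^2 .
\]
The numerical range of $B$ lies in a sector of opening $2\arctan\tau$. For $\tau=1$ we
have $B=(1-i)A$, which is the scaling behind TTSCSP with $\alpha=\beta=1$. A scalar
factor multiplies $D$ and leaves $U$ unchanged, so it is enough to compare $B$ with $H$.

Let $E$ be complex symmetric and let $F$ be real symmetric positive semidefinite. We
write $E\lhd F$ if, for all $c\geqslant K/2$ and all complex vectors $x,y$,
\begin{equation}\label{rel}
2\re\, y^*(E-cF)x\leqslant r_c\,(x^*Fx+y^*Fy),\qquad r_c=\sqrt{(c-1)^2+\tau^2}.
\end{equation}
Note that $r_c\leqslant c$ for these $c$.

\begin{lem}\label{L1}
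The relation $\lhd$ has the following properties.
\begin{enumerate}\itemsep0pt
\item[(i)] If $X$ and $Y$ are real symmetric positive semidefinite, then
$(1-i\tau)X+(1+i\tau)Y\lhd X+Y$.
\item[(ii)] It is preserved by sums, by passing to principal submatrices, and by
bordering with zeros.
\item[(iii)] If $E\lhd F$ are scalars and $F>0$, then $\omega=E/F$ satisfies
\[
1\leqslant\re\omega\leqslant|\omega|\leqslant K,\quad
|\im\omega|\leqslant\tau\re\omega,\quad
|\omega-1|\leqslant\max\{\tau,\tau^2\},\quad
|1-\omega^{-1}|\leqslant\tau/\sqrt K .
\]
\item[(iv)] If $E\lhd F$ and $F_{11}>0$, then $E_{11}\neq0$, and the Schur complements of
these entries satisfy $S_E\lhd S_F$.
\end{enumerate}
\end{lem}

\begin{proof}
In (i) we have $E-cF=(1-c-i\tau)X+(1-c+i\tau)Y$. Both coefficients have modulus $r_c$, so
the Cauchy--Schwarz inequality gives \eqref{rel}. Part (ii) is immediate.

For scalars, \eqref{rel} says that $|\omega-c|\leqslant r_c$, or
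$|\omega|^2-K\leqslant2c(\re\omega-1)$. Letting $c\to\infty$ and taking $c=K/2$, we get
\begin{equation}\label{lens}
\re\omega\geqslant1,\qquad|\omega|^2\leqslant K\re\omega .
\end{equation}
The first two assertions of (iii) follow. The third follows from
$|\omega-1|^2\leqslant(K-2)\re\omega+1$ and $1\leqslant\re\omega\leqslant K$. The fourth
is equivalent to $|\omega|^2/K+1\leqslant2\re\omega$, which holds by \eqref{lens}.

In (iv), $E_{11}\ne0$ by (ii) and (iii). Given vectors $x,y$ on the remaining indices,
extend them to $\hat x,\hat y$ with $(F\hat x)_1=(F\hat y)_1=0$. Choose $t$ so that
$\tilde x=\hat x+t\ee_1$ satisfies $(E\tilde x)_1=0$, where $\ee_1$ is the first unit
vector, and put $\tilde y=\hat y-t\ee_1$. Then $\tilde y^*E\tilde x=y^*S_Ex$ and
$\tilde y^*F\tilde x=y^*S_Fx-F_{11}|t|^2$. Hence \eqref{rel} for $\tilde x,\tilde y$ reads
\[
2\re\,y^*(S_E-cS_F)x+2cF_{11}|t|^2\leqslant r_c\,(x^*S_Fx+y^*S_Fy)+2r_cF_{11}|t|^2 .
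\]
Since $r_c\leqslant c$, the terms in $|t|^2$ may be deleted.
\end{proof}

The lens \eqref{lens} is of the kind found in bounds for complex effective conductivities
\cite{Mil}. By Lemma \ref{L1}, complete elimination preserves $\lhd$. Whether the
comparison survives dropping depends on the following configuration. A \emph{bad diamond}
in $P$ consists of four distinct vertices $u,v,w,w'$ such that
\[
v,w,w'\in N(u),\qquad w\sim v,\quad w'\sim v,\quad w\not\sim w',\qquad\min\{w,w'\}<v .
\]

\begin{thm}\label{T1}
Let $P$ be a pattern, and write $A=W+iT$ and $H=W+T$.
\begin{enumerate}\itemsep0pt
\item[(a)] Suppose that $P$ has no bad diamond. For every admissible pair, the ILU
factorizations of $A$ and $H$ exist. Each $d_u(A)$ lies in the closed first quadrant, and
\[
0<\frac{1}{\sqrt2}\,d_u(H)\leqslant|d_u(A)|\leqslant\sqrt2\,d_u(H).
\]
\item[(b)] Suppose that $P$ has a bad diamond. For every $\varepsilon>0$ there are
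strictly diagonally dominant Stieltjes matrices $W,T$ with graph $P$ whose ILU pivots
satisfy $|d_j(A)|<\varepsilon\,d_j(H)$ for some $j$.
\item[(c)] The conclusion of (b) holds for MILU as soon as some $N(u)$ is not a clique,
that is, as soon as the pattern excludes some fill.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $S$ be a connected component of the graph induced on $N(u)$, and let $w=\min S$.
Then
\begin{equation}\label{dom}
S\subseteq\{\min S\}\cup N(\min S).
\end{equation}
Otherwise a shortest path in $S$ from $w$ to a vertex not adjacent to $w$ would begin
with three vertices $w,v,w'$, and these would form a bad diamond with $u$.

We organize the elimination as in the multifrontal method \cite{DR}. A \emph{front} is a
triple $(S,E,F)$ such that $S$ is a set of vertices satisfying \eqref{dom}, the matrices
$E$ and $F$ have pattern $P$ and vanish outside $S\times S$, and the principal
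submatrices satisfy $E[Q]\lhd F[Q]$ for every clique $Q$ of $P$. By Lemma \ref{L1}(i),
admissibility writes $(B,H)$ as a sum of fronts, one for each edge and one for each
vertex. We claim that, before step $u$, the two matrices still to be factored are a sum
of fronts with $\min S\geqslant u$, and that the original vertex fronts of $u,\ldots,n$
are among them.

Suppose that this holds, and let $(E,F)$ be the sum of the fronts containing $u$. By
\eqref{dom}, these two matrices are supported on $\{u\}\cup N(u)$. They contain the whole
of row $u$, and $F_{uu}\geqslant(W_0+T_0)_{uu}>0$. Therefore
\begin{equation}\label{piv}
d_u(B)\lhd d_u(H),\qquad d_u(H)>0,
\end{equation}
and $d_u(B)\neq0$. Apply step $u$ to $E$ and $F$, delete row and column $u$, and call the
results $E'$ and $F'$. The other fronts are left unchanged.

If $Q\subseteq N(u)$ is a clique, then so is $Q\cup\{u\}$, and no update inside $Q$ is
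discarded. Thus $E'[Q]$ and $F'[Q]$ are exact Schur complements in $E[Q\cup\{u\}]$ and
$F[Q\cup\{u\}]$, and Lemma \ref{L1}(iv) gives $E'[Q]\lhd F'[Q]$. Since $E'$ and $F'$ have
pattern $P$, they are block diagonal with respect to the components of $N(u)$. Each block
is a front, by \eqref{dom} and Lemma \ref{L1}(ii). This proves the claim, and with it
\eqref{piv} for all $u$. Now take $\tau=1$, use $d_u(A)=d_u(B)/(1-i)$, and apply Lemma
\ref{L1}(iii).

(b) Name the vertices of the bad diamond so that $w<w'$, and let $j=\max\{v,w'\}$. Put
$L_{uv}=(\ee_u-\ee_v)(\ee_u-\ee_v)^\top$, and let $J$ be the identity on the other $n-4$
vertices. For large $t>0$ take
\[
W=L_{uw}+L_{uw'}+J,\qquad T=tL_{uv}+\frac2t\,\ee_j\ee_j^\top .
\]
Let $a=it$ for $A$ and $a=t$ for $H$. The last term of $T$ affects only $d_j$, and we
leave it aside for the moment. On the indices $w,v,w'$, step $u$ produces
\[
\frac1{2+a}\begin{bmatrix}1+a&-a&0\\-a&2a&-a\\0&-a&1+a\end{bmatrix}.
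\]
The vertex $w$ comes first among the three, so nothing more is discarded, and the next
two pivots are nonzero. The last pivot is
\[
\frac{2a}{(1+a)(2+a)}\quad\text{if }j=v,\qquad\frac{2(1+a)}{(2+a)^2}\quad\text{if }j=w'.
\]
Both expressions equal $2/a-6/a^2+O(t^{-3})$. Restoring the last term of $T$ gives
\[
d_j(A)=6t^{-2}+O(t^{-3}),\qquad d_j(H)=4t^{-1}+O(t^{-2}).
\]
Fix $t$ so large that $0<|d_j(A)|<\varepsilon d_j(H)$. All pivots are nonzero, so they
depend continuously on the entries. It remains to add a small positive multiple of
$I+\sum_eL_e$ to both $W$ and $T$.

(c) Let $w,w'\in N(u)$ be distinct and not adjacent, and take
\[
W=L_{uw}+I-\ee_w\ee_w^\top,\qquad T=tL_{uw'}+\frac1t\,\ee_w\ee_w^\top .
\]
With $a$ as before, MILU gives $d_u=2+a$, $d_{w'}=2(1+a)/(2+a)$ and
\[
d_w(A)=\frac1{2+it}+\frac it=\frac{2i}{t(2+it)},\qquad d_w(H)=\frac1{2+t}+\frac1t .
\]
Thus $|d_w(A)|<(2/t)\,d_w(H)$, and we finish as in (b).
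\end{proof}

\begin{rem}
Part (a) covers complete elimination and every pattern without triangles, in any
ordering. The nine-point stencil in lexicographic order falls under (b): take
$u=(j,k)$, $w=(j+1,k)$, $w'=(j-1,k+1)$ and $v=(j,k+1)$.
\end{rem}

\section{Stability of the triangular factors}\label{Sec3}

Bounds on the pivots do not exclude exponential growth in the triangular solves. In this
section we exclude it, relative to the real factor, when $P$ has no triangle. Let $(W,T)$
be admissible. Plain symbols refer to the ILU factorization of $B$, and symbols with a
hat refer to that of $H$, which is the case $\tau=0$. We put
\[
R=D^{1/2}U,\qquad\hat R=\hat D^{1/2}\hat U,
\]
with any choice of the complex square roots.

Direct each edge $e=(u,v)$ so that $u<v$. In sums over edges, $v$ always denotes the
larger end of $e$. The $2\times2$ blocks of the edge are
\[
B_e=(1-i\tau)W_e+(1+i\tau)T_e=\begin{bmatrix}p_e&b_e\\b_e&q_e\end{bmatrix},\qquad
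H_e=W_e+T_e=\begin{bmatrix}\hat p_e&\hat b_e\\\hat b_e&\hat q_e\end{bmatrix}.
\]
We may assume that $\hat p_e>0$, since otherwise $W_e$ and $T_e$ are diagonal and can be
moved into $W_0$ and $T_0$. Writing $\|x\|_e^2=x^*H_ex$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{cs}
|y^*B_ex|\leqslant\sqrt K\,\|x\|_e\|y\|_e,\qquad
|y^*(B_e-H_e)x|\leqslant\tau\|x\|_e\|y\|_e .
\end{equation}

As there is no triangle, only diagonal entries are updated. Let $g_u$ be the $u$th
diagonal entry of $(1-i\tau)W_0+(1+i\tau)T_0$. The factorization is then given by
\begin{equation}\label{rec}
s_u=g_u+\sum_{e\text{ into }u}m_e,\qquad d_u=s_u+\sum_{e\text{ out of }u}p_e,\qquad
\ell_e=U_{uv}=\frac{b_e}{d_u},\qquad m_e=q_e-b_e\ell_e .
\end{equation}
Similar edge recursions occur in Gaussian message passing \cite{MVR}. For $e=(u,v)$ put
$t_e=d_u-p_e$. Then $m_e$ is a Schur complement in $B_e+\operatorname{diag}(t_e,0)$. By
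Lemma \ref{L1} and induction on $u$,
\begin{equation}\label{ind}
s_u\lhd\hat s_u,\quad t_e\lhd\hat t_e,\quad d_u\lhd\hat d_u,\quad m_e\lhd\hat m_e,
\qquad\text{with }\hat s_u,\hat t_e,\hat d_u>0 .
\end{equation}
Finally, let $\phi_e=(-\ell_e,1)^\top$ and $\epsilon_e=\|\phi_e\|_e^2$. We have
$B_e\phi_e=(t_e\ell_e,m_e)^\top$ and $\epsilon_e=\re\phi_e^*B_e\phi_e$. Together with
\eqref{cs}, these give
\begin{equation}\label{edge}
\re m_e=\epsilon_e+(\re t_e)|\ell_e|^2,\qquad
|t_e\ell_e|^2\leqslant K\hat p_e\epsilon_e .
\end{equation}

The next lemma is the main step. Its proof is an inequality at each vertex which
telescopes over the graph.

\begin{lem}\label{L2}
Let $0\leqslant\tau<\sqrt3$ and $\gamma=1-K/4$. For every $x\in\mathbb{C}^n$,
\[
\En(x):=\sum_e\epsilon_e|x_v|^2\leqslant\frac{4K}{\gamma^2}\,\|Rx\|_2^2 .
\]
\end{lem}

\begin{proof}
Fix $u$, and let all sums run over the edges out of $u$. Put
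\[
\sigma=\re s_u>0,\qquad\pi_u=\sum\hat p_e,\qquad y=\sum\ell_ex_v,\qquad
\En_u=\sum\epsilon_e|x_v|^2 .
\]
Let $r=(Ux)_u=x_u+y$ and $\theta_e=\re t_e=\sigma+(\pi_u-\hat p_e)\geqslant\sigma$. The
Cauchy--Schwarz inequality and the inequality of the means give
\[
|y|^2\leqslant\pi_u\sum\frac{|\ell_ex_v|^2}{\hat p_e},\qquad
\sigma\pi_u=\sigma\hat p_e+\sigma(\pi_u-\hat p_e)
\leqslant\theta_e\hat p_e+\frac{\theta_e^2}{4}.
\]
By \eqref{edge} we have $\theta_e^2|\ell_e|^2/\hat p_e\leqslant K\epsilon_e$. Hence
\[
\sigma|y|^2\leqslant\sum\Big(\theta_e|\ell_e|^2+\frac K4\epsilon_e\Big)|x_v|^2
=\sum(\re m_e)|x_v|^2-\gamma\En_u,
\]
and also $\sigma^2|y|^2\leqslant K\pi_u\En_u$. The latter bound yields
\[
2\sigma|y||r|\leqslant\frac\gamma2\En_u+\frac{2K}{\gamma}\pi_u|r|^2 .
\]
We insert these estimates in
$\sigma|x_u|^2\leqslant\sigma|y|^2+2\sigma|y||r|+\sigma|r|^2$. Since
$2K/\gamma\geqslant1$ and $\sigma+\pi_u=\re d_u\leqslant|d_u|$, we obtain
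\[
(\re s_u)|x_u|^2+\frac\gamma2\En_u\leqslant
\sum_{e\text{ out of }u}(\re m_e)|x_v|^2+\frac{2K}{\gamma}|(Rx)_u|^2 .
\]
Now add over $u$. By \eqref{rec}, each term $(\re m_e)|x_v|^2$ occurs once on each side.
After it is cancelled, the remaining terms $(\re g_u)|x_u|^2$ on the left are
nonnegative, and the lemma follows.
\end{proof}

\begin{thm}\label{T2}
Let $P$ have no triangle, let $(W,T)$ be admissible, and let $0\leqslant\tau<\sqrt3$.
Then for all $x\in\mathbb{C}^n$,
\[
c_1^{-1}\|\hat Rx\|_2\leqslant\|Rx\|_2\leqslant c_2\|\hat Rx\|_2,
\]
where
\[
c_1=1+\frac{16\tau\sqrt{1+\tau^2}}{3-\tau^2},\qquad
c_2=\sqrt{1+\tau^2}+\frac83\big(\tau+\max\{\tau,\tau^2\}\big).
\]
\end{thm}

\begin{proof}
Put $\tau'=\tau+\max\{\tau,\tau^2\}$. The first components of $B_e\phi_e$ and
$H_e\hat\phi_e$ are $t_e\ell_e$ and $\hat t_e\hat\ell_e$. It follows that
\begin{align*}
\hat d_u(\ell_e-\hat\ell_e)&=\ee_1^\top(B_e-H_e)\phi_e-(1-\hat t_e/t_e)\,t_e\ell_e,\\
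d_u(\ell_e-\hat\ell_e)&=\ee_1^\top(B_e-H_e)\hat\phi_e-(t_e/\hat t_e-1)\,\hat t_e\hat\ell_e .
\end{align*}
We bound the first terms on the right by \eqref{cs}. We bound the second terms by
\eqref{ind}, Lemma \ref{L1}(iii) and \eqref{edge}, the last also with $\tau=0$. This gives
\[
\hat d_u|\ell_e-\hat\ell_e|\leqslant2\tau\sqrt{\hat p_e\epsilon_e},\qquad
|d_u||\ell_e-\hat\ell_e|\leqslant\tau'\sqrt{\hat p_e\hat\epsilon_e}.
\]
Since $\pi_u\leqslant\hat d_u\leqslant|d_u|$, the Cauchy--Schwarz inequality in each row
shows that
\[
\|\hat D^{1/2}(U-\hat U)x\|_2\leqslant2\tau\sqrt{\En(x)},\qquad
\|D^{1/2}(U-\hat U)x\|_2\leqslant\tau'\sqrt{\hat\En(x)}.
\]
Lemma \ref{L2} gives $\sqrt{\En(x)}\leqslant(2\sqrt K/\gamma)\|Rx\|_2$ and, with
$\tau=0$, $\sqrt{\hat\En(x)}\leqslant\frac83\|\hat Rx\|_2$. Using
$\hat d_u\leqslant|d_u|\leqslant K\hat d_u$, we conclude that
\begin{align*}
\|\hat Rx\|_2&\leqslant\|\hat D^{1/2}Ux\|_2+2\tau\sqrt{\En(x)}
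\leqslant\big(1+4\tau\sqrt K/\gamma\big)\|Rx\|_2,\\
\|Rx\|_2&\leqslant\|D^{1/2}\hat Ux\|_2+\tau'\sqrt{\hat\En(x)}
\leqslant\big(\sqrt K+\tfrac83\tau'\big)\|\hat Rx\|_2 .\qedhere
\end{align*}
\end{proof}

Example \ref{E2} below shows that no such $c_1$ exists when $\tau>\sqrt3$. In the next
statement, $\kappa$ is the ratio of the largest to the smallest singular value.

\begin{cor}\label{C1}
Let $P$ have no triangle and let $(W,T)$ be admissible. Let $R^\top R$ and
$\hat R^\top\hat R$ be the ILU preconditioners of $W+iT$ and $W+T$. Then
\[
\kappa(\hat RR^{-1})<84,\qquad
\kappa\big(R^{-\top}(W+iT)R^{-1}\big)\leqslant
10^4\,\kappa\big(\hat R^{-\top}(W+T)\hat R^{-1}\big).
\]
\end{cor}

\begin{proof}
Neither inequality changes when $A$ is replaced by $B=(1-i)A$. Theorem \ref{T2} with
$\tau=1$ shows that $X=\hat RR^{-1}$ satisfies
$\kappa(X)\leqslant(1+8\sqrt2)(\sqrt2+16/3)<84$. We have $R^{-\top}BR^{-1}=X^\top YX$
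with $Y=\hat R^{-\top}B\hat R^{-1}$. The Hermitian part of $Y$ is
$Z=\hat R^{-\top}H\hat R^{-1}$, so $\sigma_{\min}(Y)\geqslant\lambda_{\min}(Z)$. As in
\eqref{cs}, $\|Y\|_2\leqslant\sqrt2\,\|Z\|_2$. Finally, $84^2\sqrt2<10^4$.
\end{proof}

\begin{rem}
We have not tried to make the constants small. They do not depend on $n$, the vertex
degrees, the entries or the ordering. The absence of triangles was used only to obtain
\eqref{rec}. Hence Theorem \ref{T2} and Corollary \ref{C1} hold on every graph for the
variant of ILU which updates only the diagonal.
\end{rem}

\section{Modified ILU}\label{Sec4}

The matrices in Theorem \ref{T1}(c) have entries of very different sizes. We now show
that MILU(0) fails even for constant coefficients close to those of the Laplacian. Let
$r_m$ be the smallest $|z|$ for which MILU(0) of the matrix $A_m(z)$ in \eqref{model}
breaks down, with $r_m=\infty$ if there is no such $z$.

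Number the grid points $(j,k)$ lexicographically, with $j$ running fastest, and put
$p=(1+z)/2$ and $q=(1-z)/2$. The pivots satisfy
\begin{equation}\label{milu}
d_{jk}=4-\frac{4p}{d_{j-1,k}}-\frac{4q}{d_{j,k-1}},\qquad1\leqslant j,k<m,
\end{equation}
where terms with an index $0$ are omitted. The same formula holds on the last grid lines,
with $p$ replaced by $p^2$ if $k=m$, and $q$ replaced by $q^2$ if $j=m$. For real
$z\in(-1,1)$, induction shows that all pivots are at least $2$. In particular the pivots
are nonzero rational functions of $z$, and breakdown occurs at only finitely many points.

With $w_{jk}=1-2/d_{jk}$, the recurrence \eqref{milu} becomes
\begin{equation}\label{wrec}
s_{jk}=p\,w_{j-1,k}+q\,w_{j,k-1},\qquad d_{jk}=2(1+s_{jk}),\qquad
w_{jk}=\frac{s_{jk}}{1+s_{jk}},
\end{equation}
with boundary values $w_{0k}=w_{j0}=1$. For real $z\in(-1,1)$, all $s_{jk}$ and $w_{jk}$
lie in $(0,1]$. We need one lemma about real $z$ and one from function theory.

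\begin{lem}\label{L3}
Let $\omega_{jk}$ and $\sigma_{jk}$ be the values of $w_{jk}$ and $s_{jk}$ at $z=0$. Then
\begin{enumerate}\itemsep0pt
\item[(i)] $|\omega_{j-1,k}-\omega_{j,k-1}|\leqslant2\sigma_{jk}^2$ and
$1/(2k+1)\leqslant\omega_{kk}\leqslant1/(k+1)$;
\item[(ii)] $|w_{j+1,k}-w_{jk}|\leqslant(1+z)^j(1-z)^k$ for $-1<z\leqslant0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The number $v_{jk}=1/\omega_{jk}$ equals $1$ plus the harmonic mean of $v_{j-1,k}$
and $v_{j,k-1}$. By induction, $v_{jk}$ is nondecreasing in each index and
$v_{jk}\geqslant1+\min\{j,k\}$. Therefore
\[
v_{jk}\leqslant1+\tfrac12(v_{j-1,k}+v_{j,k-1})\leqslant1+\tfrac12(v_{j-1,k}+v_{jk}).
\]
Thus $0\leqslant v_{jk}-v_{j-1,k}\leqslant2$, and the same holds in the second index. It
follows that $v_{kk}\leqslant2k+1$ and $|v_{j-1,k}-v_{j,k-1}|\leqslant2$. The last
inequality gives
$|\omega_{j-1,k}-\omega_{j,k-1}|\leqslant2\omega_{j-1,k}\omega_{j,k-1}\leqslant2\sigma_{jk}^2$.

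(ii) The map $s\mapsto s/(1+s)$ has Lipschitz constant $1$ on $[0,\infty)$. Hence
$\Delta_{jk}=|w_{j+1,k}-w_{jk}|$ satisfies
\[
\Delta_{jk}\leqslant p\,\Delta_{j-1,k}+q\,\Delta_{j,k-1},\qquad
\Delta_{j0}=0,\qquad\Delta_{0k}\leqslant1 .
\]
The function $(2p)^j(2q)^k$ satisfies this recurrence with equality. It dominates the
boundary values because $2q\geqslant1$, and induction finishes the proof.
\end{proof}

We use the following theorem of Cartan \cite{Car}, in the form stated in
\cite[Theorem 1.9]{Yam}. Consider an infinite sequence of tuples $(f_1,\ldots,f_N)$ of
zero-free holomorphic functions on the unit disc with $f_1+\cdots+f_N=0$. A set $I$ of
indices is a \emph{C-class} if, for some $l\in I$, the ratios $f_j/f_l$ with $j\in I$ are
locally uniformly bounded along the sequence, and $\sum_{j\in I}f_j/f_l\to0$ locally
uniformly. The theorem says that, along a subsequence, either $\{1,\ldots,N\}$ is a
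C-class or there are two disjoint C-classes.

\begin{lem}\label{L4}
There is an absolute constant $C_0\geqslant1$ with the following property. Let
$f_1,f_2,f_3$ be zero-free holomorphic functions on the unit disc such that
$f_1+f_2+f_3=4$ and each $f_j(0)$ lies in the real interval $[\frac12,4]$. Then
$|1/f_1(\zeta)|\leqslant C_0$ for $|\zeta|\leqslant\frac12$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of such triples along which
$\max_{|\zeta|\leqslant1/2}|1/f_1|\to\infty$. Apply Cartan's theorem with $f_4=-4$. A
subset of $\{1,2,3\}$ cannot be a C-class, because its sum of ratios at $0$ is at least
$1$. So two disjoint C-classes cannot occur, and along a subsequence all four ratios
$f_j/f_l$ are locally uniformly bounded for some $l$. By Montel's theorem we may assume
that they converge. The limits are nonzero at $0$, so by Hurwitz's theorem they have no
zeros. Then $f_4/f_1$ converges locally uniformly, which is a contradiction.
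\end{proof}

\begin{thm}\label{T3}
If $12|z|(1+|z|^2)^m\leqslant1$, then MILU(0) of $A_m(z)$ in lexicographic order exists,
and all its pivots have modulus at least $2$. Moreover, there is an absolute constant $C$
such that, as $m\to\infty$,
\[
\Big(\frac1{\sqrt2}-o(1)\Big)\sqrt{\frac{\ln m}{m}}\ \leqslant\ r_m\ \leqslant\
C\sqrt{\frac{\ln m}{m}} .
\]
\end{thm}

\begin{proof}
Assume that $12|z|(1+|z|^2)^m\leqslant1$, and put $\lambda=|p|+|q|$. Then
$1\leqslant\lambda\leqslant\sqrt{1+|z|^2}$ and $\big||p|-|q|\big|\leqslant|z|$. We prove
by induction on $j+k$ that
\begin{equation}\label{close}
|w_{jk}-\omega_{jk}|\leqslant4|z|\lambda^{j+k}\omega_{jk},\qquad0\leqslant j,k<m .
\end{equation}
This is trivial when $jk=0$. Otherwise write $s=s_{jk}$, $\sigma=\sigma_{jk}$,
$\omega'=\omega_{j-1,k}$, $\omega''=\omega_{j,k-1}$ and $\delta=4|z|\lambda^{j+k-1}$. Our
assumption gives $4|z|\leqslant\delta\leqslant\delta\lambda\leqslant\frac13$. By Lemma
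\ref{L3}(i),
\[
|p|\omega'+|q|\omega''=\lambda\sigma+\tfrac12(|p|-|q|)(\omega'-\omega'')
\leqslant\lambda\sigma+|z|\sigma^2 .
\]
Since $s-\sigma=p(w_{j-1,k}-\omega')+q(w_{j,k-1}-\omega'')+\frac z2(\omega'-\omega'')$,
we get
\[
|s-\sigma|\leqslant\delta\lambda\sigma+2|z|\sigma^2
\leqslant\delta\lambda\sigma\Big(1+\frac\sigma2\Big)\leqslant\frac\sigma2 .
\]
Hence $|1+s|\geqslant1+\sigma/2$. It follows that $|d_{jk}|\geqslant2$ and
\[
|w_{jk}-\omega_{jk}|=\frac{|s-\sigma|}{|1+s|(1+\sigma)}\leqslant\delta\lambda\,\omega_{jk},
\]
which is \eqref{close}. On the last grid lines we use $|2p|,|2q|\leqslant\frac{13}{12}$.
Induction along these lines gives
$|d_{jk}|\geqslant4-\frac{13}{12}-\frac12(\frac{13}{12})^2>2$. This proves the first
assertion. If $c<1/\sqrt2$ and $|z|\leqslant c\sqrt{(\ln m)/m}$, then
$|z|(1+|z|^2)^m\leqslant c\,m^{c^2-1/2}\sqrt{\ln m}\to0$. This proves the lower bound.

For the upper bound, let $m\geqslant10$ and $r=\min\{r_m,1\}$. In the disc $|z|<r$, the
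functions $p$, $q$ and all the pivots are holomorphic and zero-free. For
$2\leqslant j,k<m$, equation \eqref{milu} therefore writes $4$ as a sum of three
zero-free functions. Their values at $0$ lie in $[\frac12,4]$, because
$2\leqslant d_{jk}(0)\leqslant4$. Lemma \ref{L4} gives
\begin{equation}\label{bdd}
|w_{jk}(z)-1|\leqslant2C_0,\qquad|z|\leqslant r/2,\quad2\leqslant j,k<m .
\end{equation}
Let $l=\lfloor m/5\rfloor$, so that $l\geqslant\max\{2,m/10\}$ and $2l+1\leqslant m/2$.
Consider the holomorphic function
\[
\Phi(z)=\sum_{k=l}^{m-2}\big[(w_{kk}-w_{k+1,k})+(w_{k,k+1}-w_{k+1,k+1})\big].
\]
By \eqref{bdd}, $|\Phi|\leqslant8C_0m$ for $|z|\leqslant r/2$. On the segment
$\Gamma=[-r/2,-r/4]$, Lemma \ref{L3}(ii) gives
\[
|\Phi(z)|\leqslant3m(1-z^2)^l\leqslant3m\,e^{-mr^2/160}.
\]
At $z=0$ we have $\omega_{k+1,k}=\omega_{k,k+1}$, so the sum telescopes. By Lemma
\ref{L3}(i),
\[
\Phi(0)=\omega_{ll}-\omega_{m-1,m-1}\geqslant\frac1{2l+1}-\frac1m\geqslant\frac1m .
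\]
Let $\nu>0$ be the harmonic measure of $\Gamma$ at $0$ in the slit disc
$\{|z|<r/2\}\setminus\Gamma$. By scaling, $\nu$ is an absolute constant. The
two-constants theorem, which is the maximum principle for $\ln|\Phi|$ in this domain,
yields
\[
\frac1m\leqslant8C_0m\,e^{-\nu mr^2/160}.
\]
Thus $r^2\leqslant160\ln(8C_0m^2)/(\nu m)$. For large $m$ the right side is less than
$1$, so $r=r_m$, and the upper bound follows.
\end{proof}

The idea of forcing complex zeros through a normal family argument is borrowed from the
study of partition functions; see, for example, Sokal \cite{Sok}.

\begin{cor}\label{C2}
For every sufficiently large $m$ there are constant-coefficient five-point Stieltjes
matrices $W,T$ on the $m\times m$ grid with the following properties, in lexicographic
order. MILU(0) of $W+iT$ breaks down. MILU(0) of $\alpha W+T$ and of $W+\beta T$ has
positive pivots for all $\alpha,\beta>0$. The TTSCSP iteration satisfies
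$\rho(\mathcal{G}_{1,1})=O((\ln m)/m)$.
\end{cor}

\begin{proof}
Let $z=\xi+i\eta$ be a breakdown point with $|z|=r_m<1/\sqrt2$, and let
$W+iT=(1+i)A_m(z)$. Then $W=A_m(\xi-\eta)$ and $T=A_m(\xi+\eta)$ are Stieltjes matrices.
Every positive combination of them is a positive multiple of some $A_m(t)$ with $-1<t<1$,
so its pivots are positive. By \eqref{rho},
$\rho(\mathcal{G}_{1,1})\leqslant\eta^2/(1-|\xi|)^2=O(r_m^2)$.
\end{proof}

\section{Examples}\label{Sec5}

All three examples are treated analytically. The first two mark the limits of Theorems
\ref{T1} and \ref{T2}, and the third returns to the tests in \cite{SS}.

\begin{example}\label{E1}
When bad diamonds are present, an ILU pivot can vanish exactly. This can happen with only
one position missing from the pattern, and with $\rho(\mathcal{G}_{1,1})$ as small as we
please.

Fix $0<\varepsilon<1$. Take the vertices $1,\ldots,k,w,w',v$ in this order, and let $P$
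contain every edge except $\{w,w'\}$. Let $L$ be the Laplacian of the path
$w,1,\ldots,k,w'$, let $L'=\sum_{j=1}^kL_{jv}$, and put $C_s=L+(1+is)L'$ for
$0\leqslant s\leqslant\varepsilon$. The first $k$ leading minors of $C_s$ are
\[
\Delta_j=\frac{\lambda^{j+1}-\lambda^{-j-1}}{\lambda-\lambda^{-1}}\neq0,\qquad
\text{where }\lambda+\lambda^{-1}=3+is,\quad|\lambda|>2 .
\]
The Schur complement on $w,w',v$ has zero row sums and equals
\[
\begin{bmatrix}g&-f&f-g\\-f&g&f-g\\f-g&f-g&2(g-f)\end{bmatrix},\qquad
f=\frac1{\Delta_k},\quad g=1-\frac{\Delta_{k-1}}{\Delta_k}.
\]
ILU produces the same matrix with the two entries $-f$ replaced by $0$. Its last three
pivots are therefore $g$, $g$ and $2f(1-f/g)$. As $k\to\infty$ we have
$g\to1-\lambda^{-1}\ne0$ and
\[
2f(1-f/g)=2(\lambda-\lambda^{-1})\lambda^{-k-1}(1+o(1)),
\]
uniformly in $s$. The number $\lambda$ is positive at $s=0$ and is not real at
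$s=\varepsilon$. So for large $k$, the argument of the last pivot changes by more than
$2\pi$ on $[0,\varepsilon]$. At some $s$ this pivot equals a negative number $-c$. Put
\[
W=L+(1-s)L'+c\,\ee_v\ee_v^\top,\qquad T=L+(1+s)L'+c\,\ee_v\ee_v^\top .
\]
These are Stieltjes matrices, and the last ILU pivot of
$W+iT=(1+i)(C_s+c\,\ee_v\ee_v^\top)$ is zero. On the other hand,
$\rho(\mathcal{G}_{1,1})\leqslant\varepsilon^2$ by \eqref{rho}.
\end{example}

\begin{example}\label{E2}
Theorem \ref{T2} fails for every $\tau>\sqrt3$. Put $a=1-i\tau$. Since $|a|>2$, there is
a root of unity $\zeta$, of some order $q\geqslant2$, with $|a+\bar a\zeta|>4$. Take the
vertices $(k,j,\mu)$ with $1\leqslant k\leqslant l$, $j\in\mathbb{Z}_q$ and
$1\leqslant\mu\leqslant N$, ordered by the layer number $k$. For all $\mu$ and $\mu'$,
let $W$ have the entry $-1$ between $(k,j,\mu)$ and $(k+1,j,\mu')$, and let $T$ have the
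entry $-1$ between $(k,j,\mu)$ and $(k+1,j+1,\mu')$. Let both diagonals equal $2N+1$.
These are Stieltjes matrices, and their joint graph is bipartite.

The ILU(0) pivots of $B$ depend only on $k$:
\[
d_1=4N+2,\qquad d_{k+1}=4N+2+\frac{2N(\tau^2-1)}{d_k}.
\]
Hence $4N+2\leqslant d_k\leqslant4N+2+\tau^2/2$. The same recurrence with $\tau=0$ gives
$\hat d_k\geqslant4N+1$. Fix $N$ so large that $N|a+\bar a\zeta|/d_k\geqslant\lambda$ for
all $k$ and some $\lambda>1$. Define
\[
x_{(k,j,\mu)}=\xi_k\zeta^j,\qquad\xi_l=1,\qquad
\xi_k=\frac{N(a+\bar a\zeta)}{d_k}\,\xi_{k+1}.
\]
Then $Ux$ vanishes outside the last layer, so $\|Rx\|_2$ is bounded independently of $l$.
On the first layer, the entries of $\hat Ux$ have modulus at least
$|\xi_1|-\frac12|\xi_2|\geqslant\frac12\lambda^{l-1}$. Thus $\|\hat RR^{-1}\|_2$ grows
exponentially with $n$, although the pivots stay bounded and bounded away from zero.
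\end{example}

\begin{example}\label{E3}
The three test problems of \cite{SS}, which are taken from \cite{BBC}, consist of
Stieltjes matrices on five-point graphs without triangles. Theorem \ref{T1}(a) and
Corollary \ref{C1} therefore apply to their unmodified ILU(0) factorizations.

For the second and third problems, \cite{SS} reports that BiCGSTAB with the modified
factorization stops after half an iteration on every mesh. This is consistent with
Section \ref{Sec4}. In those tests $b=(1+i)A\mathbf1$, where $\mathbf 1$ is the vector of
ones. A row-sum modified preconditioner $M$ satisfies $M\mathbf1=A\mathbf1$, so $M^{-1}b$
is the exact solution whenever $M$ is nonsingular. These two iteration counts reflect the
right-hand side rather than the quality of $M$.
\end{example}

\section{Conclusion}\label{Sec6}

For Stieltjes matrices $W$ and $T$ and a fixed pattern, the ILU pivots of $W+T$ control
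those of $W+iT$ uniformly if and only if the pattern has no bad diamond. If the pattern
has no triangle, the whole factor is controlled. The condition number of the
preconditioned complex matrix is then at most an absolute constant times that of the
preconditioned real one.

The modified factorization has no such protection. On an $m\times m$ grid in
lexicographic order, MILU(0) first breaks down at a complex anisotropy of order
$\sqrt{(\ln m)/m}$. For the same matrices, TTSCSP converges rapidly and its real modified
factorizations exist.

Our results do not cover dropping by thresholds, and Corollary \ref{C1} concerns singular
values rather than the iteration count of BiCGSTAB. We have not settled the case
$\tau=\sqrt3$ of Theorem \ref{T2}, nor whether the constant $1/\sqrt2$ in Theorem
\ref{T3} is sharp.

\end{document}
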